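# Class-collapsing under uneven label noise: a sharp threshold for the triplet loss

Claude

*Autonomous unpublished manuscript*

## Abstract

With clean labels, the triplet loss allows each class to keep its internal structure. Levi, Xiao, Wang and Darrell showed that noise removes this freedom: if the classes have equal size and all wrong labels are equally likely, every optimal embedding sends each class to one point. We prove class-collapsing for arbitrary class proportions and for flip probabilities that depend on both the sample and the wrong label. At low noise, the condition is that the ratio of the largest to the smallest flip probability lies below an explicit constant. This constant is optimal for every number of classes and all class proportions. For $t\ge3$ equal classes it is $(4t-5)/(4t-7)$. The excess loss also grows linearly with the distance from the collapsed solution, so that finite-dimensional models collapse exactly even on a finite sample labelled once.

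## 1 Introduction

Metric learning trains an embedding in which nearby samples share a label. The triplet loss [2, 3] and the margin loss [4] only ask for a gap between positive and negative distances, so with clean labels they have many minimizers. Levi et al. [1] showed that label noise changes this. Their main theorem considers $t$ classes of equal size. Each label is correct with probability $p\in(1/2,1)$ and is otherwise uniform among the wrong labels. Every minimizer of the expected triplet loss is then constant on each class.

Their proof depends on an exact cancellation. When two samples both lie in the class of the anchor, or both lie outside it, the two ways of ordering them have the same weight. The cancellation fails as soon as some samples are harder to label than others, or some classes are confused more often. It is then unclear whether collapse persists.

We determine how much unevenness it tolerates. Let the flip probabilities lie in $[l,h]$, and let $\pi_1\le\pi_2$ be the two smallest class proportions. Put

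$$
\Lambda=\frac{\pi_2}{\pi_1}\quad(t=2),\qquad \Lambda=\frac{4-4\pi_1-3\pi_2}{\pi_1+\pi_2}\quad(t\ge3).\tag{1}
$$

At low noise, collapse holds for every noise pattern with $h/l<1+1/\Lambda$ (Theorem 1). It can fail at every larger ratio (Theorem 3). Theorem 1 also applies at high noise, and its case $h=l$ extends the theorem of [1] to all class proportions and all $p\in(1/t,1)$.

The threshold separates two losses that behave alike under symmetric noise, since the margin loss needs no bound on $h/l$ (Theorem 2). Finally, we remove the expectation over labels for models of finite dimension (Theorem 4).

## 2 Related Work

**Label noise in metric learning.** The closest work is [1], from which we take the problem and the idea of pairing a triplet with its reverse. Le and Odobez [5] study when minimizers of embedding losses are preserved under uniform label noise, by passing to the induced noise on pairs. Alishahi et al. [6] give approximate recovery guarantees for linear metrics learned from noisy pair labels. We allow non-uniform noise and identify the minimizers exactly.

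**Geometry of optimal embeddings.** Collapse to a regular simplex was observed for classifiers by Papyan et al. [7] and proved for the balanced supervised contrastive loss by Graf et al. [8]. Nguyen et al. [9] prove within-class collapse for arbitrary class proportions, with deterministic labels, norm-bounded embeddings and strictly convex losses. They note that their results extend to the triplet loss, except for those on uniqueness. Vock et al. [10] treat weighted InfoNCE losses, including imbalanced classes. In our setting there is no norm constraint or strict convexity, and uniqueness is produced by the noise.

**Effects of the hinge.** Uematsu and Lee [11] showed that the pairwise hinge loss can create ties in bipartite ranking. Shapiro and Homem-de-Mello [12] showed that sample averages recover a sharp minimum of a convex stochastic program exactly, with exponentially small failure probability. Theorem 4 applies their principle to the growth bound proved here.

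## 3 Preliminaries

Let $(X,\mu)$ be a probability space, partitioned into classes $A_1,\dots,A_t$ of masses $0<\pi_1\le\dots\le\pi_t$, where $t\ge2$. A draw $x$ receives the label $c$ with probability $\eta_c(x)$, independently of other draws. All functions are measurable, and all integrals are taken with respect to powers of $\mu$.

**Notation:** We write $x\sim y$ if $x$ and $y$ lie in the same class. For $f:X\to\mathbb R^m$, let $D^f_{xy}=\|f(x)-f(y)\|^2$. Let $u_\pm=\max(\pm u,0)$, and

$$
s_{xy}=\langle\eta(x),\eta(y)\rangle,\qquad w_{xyz}=\sum_c\eta_c(x)\eta_c(y)\big(1-\eta_c(z)\big).
$$

Thus $w_{xyz}$ is the probability that $y$ is labelled as a positive and $z$ as a negative for the anchor $x$. For a margin $\alpha>0$ and a boundary function $\beta:X\to\mathbb R$, the expected losses are

$$
\mathbb O_{trip}(f)=\iiint w_{xyz}\,(D^f_{xy}-D^f_{xz}+\alpha)_+,
$$

$$
\mathbb O_{mar}(f,\beta)=\iint \big[s_{xy}(D^f_{xy}-\beta_x+\alpha)_++(1-s_{xy})(\beta_x-D^f_{xy}+\alpha)_+\big].
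$$

For $\mu$ uniform on a finite set, $\mathbb O_{trip}$ is the objective analysed in the proof in [1], which treats the three labels as independent even when a point is repeated. That proof identifies the optimum as a regular simplex, so it implicitly assumes $m\ge t-1$.

## 4 Class-collapsing

### 4.1 The simplex solution

An embedding has the *class-collapsing property* if it is almost everywhere constant on every class. For $m\ge t-1$, let $f^*$ map the classes to the vertices of a regular simplex, with squared distances

$$D^*_{xy}=\alpha\,\mathbf 1\{x\not\sim y\}.$$

**Definition 1.** Let $0<l\le h<1/t$. The labels have *$(l,h)$-noise* if $l\le\eta_c(x)\le h$ for every $c$ and every $x\notin A_c$. We write $\Delta=h-l$ and $\gamma=1-th$.

No other relation among the flip probabilities is assumed.

### 4.2 Uneven noise analysis

The next two theorems are proved in Appendix A.

**Theorem 1.** *Let $m\ge t-1$, and suppose that the labels have $(l,h)$-noise with*

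$$\zeta:=\min\{l,\gamma/16\}-\Lambda\Delta>0.\tag{2}$$

*Then every $f:X\to\mathbb R^m$ satisfies*

$$
\mathbb O_{trip}(f)-\mathbb O_{trip}(f^*)\ \ge\ c_*\,\|D^f-D^*\|_{1},\qquad c_*=\frac{\gamma\zeta\pi_1}{32m+20}.
$$

*In particular, the minimizers are exactly the embeddings with $D^f=D^*$ almost everywhere, and they all have the class-collapsing property.*

For symmetric noise, $\Delta=0$ and (2) is automatic. When $l\le\gamma/16$, condition (2) reads $h/l<1+1/\Lambda$. Table 1 gives some values.

| Classes | 2 equal | 2, split 10:90 | 3 equal | 10 equal | 100 equal |
|---|---|---|---|---|---|
| $1+1/\Lambda$ | $2$ | $10/9$ | $7/5$ | $35/33$ | $395/393$ |

*Table 1: The critical ratio of flip probabilities.*

The margin loss is simpler, because each pair can be optimized separately as in [1].

**Theorem 2.** *Let $m\ge t-1$. Suppose that all $\eta_c(x)$ are positive, and that $\eta_a(x)>1/\sqrt2$ for $x\in A_a$. Then $\mathbb O_{mar}$ attains its minimum, and every minimizer $(f,\beta)$ has $D^f=2D^*$ almost everywhere.*

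### 4.3 Optimality of the conditions

In Appendix B we show that neither the constant $\Lambda$ nor the dimension $t-1$ in Theorem 1 can be lowered. We also show that collapse can fail when all samples of a class have the same label distribution.

**Theorem 3.** *In each case below there is a finite $X$ with $(l,h)$-noise for which $\mathbb O_{trip}$ has minimizers, and none of them has the class-collapsing property.*

**(a)** *The number of classes and their proportions are arbitrary, $h/l$ is any fixed number above $1+1/\Lambda$, and $l$ is sufficiently small. For $t\ge3$ this holds for every $m\ge t-1$. For $t=2$ it holds for all large $m$.*

**(b)** *There are $t\ge3$ equal classes, $\eta$ is constant on each class, $h/l$ is any fixed number above $1+1/(2t-4)$, $l$ is sufficiently small, and $m$ is large.*

**(c)** *We have $t\ge3$ and $m=t-2$, with suitable class proportions and noise satisfying (2).*

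For small $l$, the examples in (a) and (b) satisfy the hypotheses of Theorem 2. On the same data, every margin-loss minimizer collapses and no triplet-loss minimizer does.

### 4.4 Labels drawn once

An expected loss averages over all labellings, whereas a training set is labelled once. Let $(x_i,Y_i)_{i\le n}$, with $n\ge3$, be independent labelled draws. Let $\widehat{\mathbb O}(f)$ be the average over ordered triples of distinct indices of

$$\mathbf 1\{Y_i=Y_j\ne Y_k\}\,(D^f_{x_ix_j}-D^f_{x_ix_k}+\alpha)_+ .$$

**Theorem 4.** *Assume the hypotheses of Theorem 1. Let $\mathcal F$ be a family of embeddings into $\mathbb R^m$ that contains $f^*$. Suppose that the kernels $D^f$, $f\in\mathcal F$, lie in a $d$-dimensional space of bounded functions on which $\sup|K|\le B\|K\|_1$. Then, with probability at least*

$$1-\Big(\frac{12B}{c_*}\Big)^{d}\exp\Big(-\frac{\lfloor n/3\rfloor c_*^2}{128B^2}\Big),$$

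*the minimizers of $\widehat{\mathbb O}$ over $\mathcal F$ are exactly the $f\in\mathcal F$ with $D^f=D^*$.*

The proof is in Appendix C. After discarding a null set, the theorem covers any linear head on finitely many bounded features that can represent $f^*$. With clean labels, every small perturbation of $2f^*$ in such a model has zero loss. With noisy labels and enough samples, all variation within classes is removed.

## 5 Conclusion

Class-collapsing under the triplet loss requires neither equal classes nor symmetric noise. At low noise, the largest ratio of flip probabilities below which it is always guaranteed is $1+1/\Lambda$, and this ratio tends to one as the number of classes grows. Our optimality statement concerns small noise, and we do not claim that the constant 16 in (2) is optimal. We also leave open whether symmetric noise forces collapse when $m<t-1$.

## Appendix

### A: Proofs for the Theorems in subsection 4.2

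Write $\sigma=\pi_1+\pi_2$ and $\mathcal T=\{(x,y,z):x\sim y\not\sim z\}$. For $t\ge3$ we have $\sigma\le2/t$, so

$$
\Lambda=\frac{4(1-\sigma)+\pi_2}{\sigma}\ \ge\ \frac{4(1-\sigma)}\sigma+\frac12\ \ge\ 2t-\frac72\ \ge\ \frac52 .\tag{3}
$$

Claim 1 bounds the excess loss from below by a nonnegative term plus a linear term. The linear term vanishes under symmetric noise. Claims 2 and 3 show how to absorb it in general, and Claim 4 converts the result into a bound on $D^f-D^*$.

For $x\in A_a$ define

$$
e_0(x,y)=\begin{cases}\int_{A_a}(s_{xy}-s_{xu})\,du,&y\in A_a,\\[2pt] \int_{A_a^c}(s_{xy}-s_{xu})\,du,&y\notin A_a.\end{cases}
$$

For an integrable kernel $\delta$, put $v=\delta_{xz}-\delta_{xy}$ and

$$
J(\delta)=\int_{\mathcal T}\big[w_{xzy}\,v_++(s_{xy}-s_{xz})\,v_-\big]+\iint e_0\,\delta .\tag{4}
$$

**Claim 1.** *If $f$ is square integrable and $\delta=D^f-D^*$, then $\mathbb O_{trip}(f)-\mathbb O_{trip}(f^*)\ge J(\delta)$. Equality holds if $\sup|\delta|\le\alpha/2$.*

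*Proof.* At $D^*$, the argument of the hinge is $0$ on $\mathcal T$ and at least $\alpha$ elsewhere. Hence both assertions hold with $J(\delta)$ replaced by

$$\int_{\mathcal T}w_{xyz}\,v_--\int_{\mathcal T^c}w_{xyz}\,v .\tag{5}$$

Pair $(x,y,z)$ with $(x,z,y)$ and use $w_{xyz}-w_{xzy}=s_{xy}-s_{xz}$. A triple in $\mathcal T$ and its reverse contribute $w_{xyz}v_-+w_{xzy}v$, which is the bracket in (4). In the remaining triples, $y$ and $z$ are both inside or both outside the class of $x$. These contribute $\iint e_0\delta$. So (5) equals $J(\delta)$. ∎

Set

$$\omega=\Delta\big(1-tl+(t-2)\Delta\big),\qquad \iota=(3t-4)\Delta^2\,\mathbf 1\{t\ge3\},\qquad\theta=\Lambda\omega+\iota .$$

Let $\bar\eta^{\,a}$ be the mean of $\eta$ on $A_a$, and let $\tilde\eta(x)=\eta(x)-\bar\eta^{\,a}$ for $x\in A_a$.

**Claim 2.** *Assume (2). Let $x,x',y\in A_a$ and $z,u\notin A_a$. Then:*

1. $|s_{xz}-s_{x'z}|\le\omega$, $\ |s_{xy}-s_{x'y}|\le(t-1)\omega$, *and* $|s_{xz}-s_{xu}|\le2\omega$.
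2. $|\langle\tilde\eta(x),\tilde\eta(z)\rangle|\le\iota$ *if* $t\ge3$.
3. $w_{xzy}\ge\theta+\gamma\zeta/2$ *and* $s_{xy}-s_{xz}\ge13\theta+\gamma\zeta/2$.

*Proof.* Let $z\in A_b$. The probability of the correct label always lies in $[h+\gamma,\,1-(t-1)l]$.

*Part 1.* We have

$$s_{xz}-s_{x'z}=\sum_{c\ne a}\big(\eta_c(x)-\eta_c(x')\big)\big(\eta_c(z)-\eta_a(z)\big).$$

In absolute value, the term $c=b$ is at most $\Delta(1-tl)$, and each other term is at most $\Delta^2$. With $y$ in place of $z$, each term is at most $\Delta(1-tl)$. This proves the first two bounds.

For the third, let $u\in A_c$ and exchange the coordinates $b$ and $c$ in both $\eta(x)$ and $\eta(u)$. Their inner product is unchanged, and the new vectors satisfy Definition 1 for the classes $a$ and $b$. Apply the first bound once in each argument.

*Part 2.* The coordinates $a$ and $b$ each contribute at most $(t-1)\Delta^2$. The other $t-2$ coordinates each contribute at most $\Delta^2$.

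*Part 3.* For every $c$ we have $\eta_c(x)(1-\eta_c(y))\ge l(1-h)$. This is immediate for $c\neq a$. For $c=a$, the product is at least $(1-(t-1)h)(t-1)l=l\big(1-h+(t-2)\gamma\big)$. Averaging with weights $\eta_c(z)$ gives $w_{xzy}\ge l(1-h)$. Next,

$$s_{xy}-s_{xz}=\sum_c(\eta_c(x)-h)(\eta_c(y)-\eta_c(z))\ge\gamma^2-(t-2)\Delta^2,$$

since the term $c=a$ is at least $\gamma^2$ and the term $c=b$ is nonnegative.

We now check that

$$\theta\le\Lambda\Delta\,\min\{1-h,\ 1.15\,\gamma\}.\tag{6}$$

For $t=2$ we have $\theta=\Lambda\Delta(1-2l)$. Condition (2) gives $h\le2l$ and $1-2l=\gamma+2\Delta\le9\gamma/8$, so (6) holds.

For $t\ge3$, (3) gives $3t-4\le2\Lambda$, so $\theta\le\Lambda\Delta(1-tl+t\Delta)$. Since $\Delta\le2l/5$, we have $t(l-\Delta)\ge9l/5\ge h$. Since $t\le6\Lambda/5$, we have $1-tl+t\Delta=\gamma+2t\Delta\le1.15\gamma$. This proves (6).

It follows that $w_{xzy}-\theta\ge(1-h)(l-\Lambda\Delta)\ge\zeta/2$. Also $(t-2)\Delta^2\le\gamma\Lambda\Delta$, so

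$$s_{xy}-s_{xz}-13\theta\ge\gamma^2-16\gamma\Lambda\Delta\ge16\gamma\zeta.\qquad∎$$

The next claim is the main step. It moves parts of the linear term from one anchor to another, using the symmetry of distances. It also uses the fact that squared Euclidean distances are of negative type [13].

**Claim 3.** *Assume (2) and $\Delta>0$. There is a bounded kernel $e$ with the following properties, where $x,y\in A_a$ and $z\notin A_a$.*

1. $\iint e_0\,(D^f-D^*)\ge\iint e\,(D^f-D^*)$ *for every square integrable $f$.*
2. $\int_X e(x,\cdot)=0$ *and* $\int_{A_a}e(x,\cdot)\le\frac25\pi_a(1-\pi_a)\theta$.
3. $|e(x,y)|\le(1-\pi_a)\theta$ *and* $-\pi_a\theta\le e(x,z)\le3\pi_a\theta$.

*Proof.* For $t=2$ take $e=e_0$. Its rows integrate to zero on each class, and Claim 2 gives $|e_0(x,y)|\le\pi_a\omega$ and $|e_0(x,z)|\le(1-\pi_a)\omega$. This suffices because $\theta=(\pi_2/\pi_1)\omega$.

Let $t\ge3$, and let $z\in A_b$ throughout. Split $e_0=e_1+e_2+e_3$, where

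$$
e_1(x,y)=e_0(x,y),\qquad e_2(x,z)=\int_{A_b}(s_{xz}-s_{xu})\,du,\qquad e_3(x,z)=\int_{(A_a\cup A_b)^c}(s_{xz}-s_{xu})\,du .
$$

Here $e_1$ vanishes across classes, and $e_2,e_3$ vanish within classes. The rows of $e_1$ integrate to zero, and $|e_1(x,y)|\le\pi_a(t-1)\omega$. We replace $e_3$ and $e_2$ in turn.

*Step 1: three classes.* Define a function $\psi$ on triples of points from three different classes. If $x\in A_1$, put $\psi(x,z,u)=s_{xz}-s_{xu}$. This is antisymmetric in $(z,u)$, so it extends to an alternating function on all such triples that contain a point of $A_1$. Put $\psi=0$ on the others. Then $|\psi|\le2\omega$. With $\lambda=(\pi_2-\pi_1)/\sigma$, let

$$e_3'(x,z)=e_3(x,z)-\lambda\int_{(A_a\cup A_b)^c}\psi(x,z,u)\,du ,$$

and let $e_3'$ vanish within classes. The added kernel is antisymmetric in $(x,z)$, so it integrates to zero against every symmetric kernel. The rows of $e_3'$ integrate to zero, by antisymmetry in $(z,u)$.

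Since $1-\lambda=2\pi_1/\sigma$ and $1+\lambda=2\pi_2/\sigma$, we have $|e_3'(x,z)|\le T_{ab}\,\omega$, where for distinct $a,b\ge2$

$$
T_{1b}=\frac{4\pi_1}{\sigma}(1-\pi_1-\pi_b),\qquad T_{b1}=\frac{4\pi_2}{\sigma}(1-\pi_1-\pi_b),\qquad T_{ab}=2(1-\pi_a-\pi_b)+\pi_2-\pi_1 .
$$

The last bound uses $2\lambda\pi_1\le\pi_2-\pi_1$. Write $\pi_{ab}^+=\max(\pi_a,\pi_b)$ and $\pi_{ab}^-=\min(\pi_a,\pi_b)$. We claim that for all $a\ne b$,

$$T_{ab}\le\pi_a\Lambda,\qquad T_{ab}+T_{ba}+\pi^+_{ab}\le\sigma\Lambda\le(\pi_a+\pi_b)\Lambda .\tag{7}$$

For a pair $\{1,b\}$, the first inequality follows from $\Lambda\ge4(1-\sigma)/\sigma$. The sum in the second equals $4-4\pi_1-3\pi_b\le\sigma\Lambda$. For $a,b\ge2$ we have $T_{ab}\le2-3\pi_2-\pi_1\le2(1-\sigma)\le\pi_2\Lambda$, and the sum is at most $4-5\pi_2-2\pi_1\le\sigma\Lambda$. This proves (7).

By (7) we can choose $\rho_{ab}\ge0$ with $\rho_{ab}+\rho_{ba}=1$ and

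$$T_{ab}+\rho_{ab}\,\pi_{ab}^+\le\pi_a\Lambda .\tag{8}$$

*Step 2: two classes.* For $x\in A_a$ and $b\ne a$, put $p_b(x)=-\langle\tilde\eta(x),\bar\eta^{\,b}\rangle$. On $A_a$ this function has mean zero and oscillation at most $\omega$, so $|p_b|\le\omega$. With $I_{xz}=\langle\tilde\eta(x),\tilde\eta(z)\rangle$ we have $e_2(x,z)=\pi_b(I_{xz}-p_a(z))$. Define the symmetric kernel

$$H_{xz}=\pi_a\,p_b(x)+\pi_b\,p_a(z)-\frac{\pi_{ab}^-}{\omega}\,p_b(x)\,p_a(z).$$

On $[-\omega,\omega]^2$, this expression is nondecreasing in each of $p_b(x)$ and $p_a(z)$. Evaluating at the corners gives

$$-3\pi^+_{ab}\,\omega\le H_{xz}\le\pi^+_{ab}\,\omega .\tag{9}$$

Now define, across classes and within classes respectively,

$$
e_2'(x,z)=\pi_aI_{xz}-\rho_{ab}H_{xz},
$$

$$
e_2'(x,y)=\sum_{b\ne a}\Big[\rho_{ab}\,\pi_b\big(p_b(x)-p_b(y)\big)+\frac{\pi^-_{ab}}{2\omega}\,p_b(x)\,p_b(y)\Big].
$$

Let $g_{ab}$ equal $p_b$ on $A_a$, equal $p_a$ on $A_b$, and vanish elsewhere. From the definitions, the symmetric part of $e_2'-e_2$ is

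$$\frac1{2\omega}\sum_{a<b}\pi_{ab}^-\;g_{ab}\otimes g_{ab}.$$

Each $g=g_{ab}$ has mean zero on every class. Hence $\iint(g\otimes g)D^*=0$ and $\iint(g\otimes g)D^f=-2\|\int gf\|^2\le0$.

*Step 3: verification.* Put $e=e_1+e_2'+e_3'$. Property 1 follows from Steps 1 and 2. Next,

$$\int_{A_a}e(x,\cdot)=\pi_a\sum_{b\neq a}\rho_{ab}\,\pi_b\,p_b(x)=-\int_{A_a^c}e(x,\cdot).$$

This quantity is at most $\pi_a(1-\pi_a)\omega$, and $\omega\le2\theta/5$ by (3). So property 2 holds.

By (8), (9) and Claim 2,

$$e(x,z)\ge-(T_{ab}+\rho_{ab}\pi^+_{ab})\omega-\pi_a\iota\ge-\pi_a\theta,\qquad e(x,z)\le(T_{ab}+3\rho_{ab}\pi^+_{ab})\omega+\pi_a\iota\le3\pi_a\theta .$$

Finally, $|e(x,y)|\le\big[(t-1)\pi_a+\frac32(1-\pi_a)\big]\omega$. We have $\sigma/2\le(1-\pi_t)/(t-1)$, $\pi_t\le1-\sigma$ and $\sigma\le2/3$. Therefore

$$\frac{(t-1)\pi_a}{1-\pi_a}+\frac32\le\frac{2(1-\sigma)}\sigma+\frac32\le\frac{4(1-\sigma)}{\sigma}+\frac12\le\Lambda .$$

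This proves property 3. ∎

**Claim 4.** *If $f:X\to\mathbb R^m$ is square integrable and $\delta=D^f-D^*$, then*

$$\|\delta\|_1\le\frac{16m+10}{\pi_1}\int_{\mathcal T}|v| .$$

*Proof.* Let $S_a$ be the mean of $|v|$ on $A_a\times A_a\times A_a^c$. Let $W,W',W''$ be independent copies of $f(x)$ conditioned on $x\in A_a$, translated to have mean zero. Put $\tau=\mathbb E\|W\|^2$. The triangle inequality gives

$$Q:=\mathbb E\big|\|W-W'\|^2-\|W-W''\|^2\big|\le2S_a .$$

Averaging inside the absolute value over $W''$ gives $\mathbb E\big|\|W'\|^2-\tau-2\langle W,W'\rangle\big|\le Q$. Averaging also over $W$ gives $\mathbb E\big|\|W'\|^2-\tau\big|\le Q$. Hence $\mathbb E|\langle W,W'\rangle|\le Q$.

For $g\in\mathbb R^m$ and $\chi=\operatorname{sign}\langle g,W\rangle$, it follows that $\|\mathbb E\chi W\|^2\le Q$. So $\mathbb E|\langle g,W\rangle|\le\|g\|\sqrt Q$. Averaging over a standard Gaussian $g$ yields $(\mathbb E\|W\|)^2\le2mQ$. Also,

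$$\operatorname{Var}\|W\|\le\mathbb E(\|W\|-\sqrt\tau)^2\le\mathbb E\big|\|W\|^2-\tau\big|\le Q .$$

Thus the mean of $|\delta|$ on $A_a\times A_a$ is $2\tau\le(4m+2)Q\le(8m+4)S_a$. Since $|\delta_{xz}|\le|v|+|\delta_{xy}|$, its mean on $A_a\times A_a^c$ is at most $(8m+5)S_a$. Hence $\|\delta\|_1\le(8m+5)\sum_a\pi_aS_a$.

To finish, use $\int_{\mathcal T}|v|=\sum_a\pi_a^2(1-\pi_a)S_a$ and $\pi_a(1-\pi_a)\ge\pi_1/2$. ∎

**Proof of Theorem 1.** We may assume $\mathbb O_{trip}(f)<\infty$. Since $w\ge l^3$, Fubini's theorem shows that $f$ is square integrable. Let $\delta=D^f-D^*$.

Suppose first that $\Delta>0$, and take $e$ from Claim 3. Fix $x\in A_a$, and put

$$r(y)=(1-\pi_a)\theta-e(x,y)\quad(y\in A_a),\qquad r'(z)=\pi_a\theta+e(x,z)\quad(z\notin A_a).$$

By Claim 3, $0\le r\le2(1-\pi_a)\theta$ and $0\le r'\le4\pi_a\theta$. The two functions have the same integral $Z\ge\frac35\pi_a(1-\pi_a)\theta$. Hence

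$$\kappa_{xyz}=\frac{r(y)\,r'(z)}Z-\theta\ \in\ [-\theta,\,13\theta].$$

Its integral over $z\notin A_a$ is $-e(x,y)$, and its integral over $y\in A_a$ is $e(x,z)$. Therefore $\iint e\,\delta=\int_{\mathcal T}\kappa v$. If $\Delta=0$, then $e_0=0$ and $\theta=0$, and we take $\kappa=0$.

In both cases, Claims 2–4 give

$$
J(\delta)\ge\int_{\mathcal T}\big[(w_{xzy}+\kappa)v_++(s_{xy}-s_{xz}-\kappa)v_-\big]\ge\frac{\gamma\zeta}2\int_{\mathcal T}|v|\ge c_*\|\delta\|_1 .\tag{10}
$$

Claim 1 completes the proof. ∎

**Proof of Theorem 2.** Both labels of a pair are correct with probability above $1/2$. So $1/2<s_{xy}<1$ within classes, and $0<s_{xy}<1/2$ across classes.

The function $u\mapsto s(u+\alpha)_++(1-s)(\alpha-u)_+$ has successive slopes $s-1$, $2s-1$ and $s$. Its unique minimizer is $-\alpha$ in the first case and $\alpha$ in the second. The choice $D^f=2D^*$, $\beta=\alpha$ attains these minima for all pairs at once, so every minimizer attains them almost everywhere.

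A minimizer $f$ is therefore essentially bounded, and $D^f_{xz}-D^f_{xy}=2\alpha$ almost everywhere on $\mathcal T$. Apply Claim 4 with $2\alpha$ in place of $\alpha$. ∎

### B: Proof for the Theorem in subsection 4.3

On a finite $X$ whose points have positive mass, the triples $(x,y,x)$ bound every distance in terms of the loss. So minimizers exist.

In (a) and (b), write $\Delta=l/\Lambda'$ with $\Lambda'$ fixed, and let $l$ be small. Increasing $\Lambda'$ narrows the interval $[l,h]$. It therefore suffices to treat $\Lambda'$ just below $\Lambda$ in (a), and just below $2t-4$ in (b).

For $x,y\in A_a$ and $z\in A_b$ with $b\ne a$,

$$s_{xz}=\eta_b(x)+\eta_a(z)+O(l^2),\qquad w_{xzy}=\eta_b(x)+O(l^2).$$

In (4), the cost to the anchor $x$ of increasing its squared distance to $z$ is

$$C(x,z):=\int_{A_a}w_{xzy}\,dy+e_0(x,z)=\pi_a\eta_b(x)+e_0(x,z)+O(l^2).$$

Let $\bar C_{ab}$ be its mean on $A_a\times A_b$.

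**Claim 5.** *If $l$ is small and $\bar C_{ab}+\bar C_{ba}\ge0$ for all $a\ne b$, then no class-collapsing embedding has smaller loss than $f^*$.*

*Proof.* For such an embedding, $\delta$ vanishes within classes and equals a constant $\delta_{ab}$ on $A_a\times A_b$. By (4),

$$J(\delta)=\sum_{a<b}\pi_a\pi_b\Big[(\bar C_{ab}+\bar C_{ba})(\delta_{ab})_++\big(\pi_a+\pi_b+O(l)\big)(\delta_{ab})_-\Big]\ge0.$$

Apply Claim 1. ∎

For (a) and (b), we verify the hypothesis of Claim 5. We then give embeddings with $D^f=D^*+\varepsilon\delta+O(\varepsilon^2)$ and $J(\delta)<0$. By the equality case of Claim 1, these have smaller loss than $f^*$ for small $\varepsilon>0$. So no minimizer collapses.

**Proof of Theorem 3(a).** Assume $4(1-\sigma)/\sigma<\Lambda'<\Lambda$. For any $(l,h)$-noise,

$$\bar C_{ab}\ge\pi_al-2(1-\pi_a-\pi_b)\Delta-O(l^2).$$

So $\bar C_{ab}+\bar C_{ba}\ge\sigma l-4(1-\sigma)\Delta-O(l^2)>0$, and Claim 5 applies. Below, $\varphi>0$ is a small constant independent of $l$.

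*Case $t\ge3$.* Take one point $x_a$ in each class, and one further point $x_0\in A_2$ of mass $\varphi\pi_2$. Let all flip probabilities be $h$, except that $\eta_2(x_1)=\eta_1(x_0)=l$. Up to $O(l^2)$,

$$C(x_0,x_1)=\pi_2l-2(1-\sigma)\Delta,\qquad C(x_1,x_0)=\pi_1l-2(1-\sigma)\Delta-(1-\varphi)\pi_2\Delta .$$

Their sum is $\Delta\big(\sigma(\Lambda'-\Lambda)+\varphi\pi_2\big)+O(l^2)$. It is negative for small $\varphi$ and $l$.

The edges of the simplex at $f^*(x_2)$ are linearly independent. Choose $\xi$ with $2\langle\xi,f^*(x_2)-f^*(x_b)\rangle=\mathbf 1\{b=1\}$ for $b\in\{1,3,\dots,t\}$, and move the image of $x_0$ by $\varepsilon\xi$. The resulting $\delta$ is the indicator of the pair $\{x_0,x_1\}$, and

$$J(\delta)=\mu(x_0)\mu(x_1)\big(C(x_0,x_1)+C(x_1,x_0)\big)<0.$$

*Case $t=2$.* Let $x_0\in A_2$ have mass $\varphi\pi_2$ and flip probability $l$. Divide the remaining mass of each class among $M$ equal points with flip probability $h$. Displace every point by $\sqrt{\varepsilon/2}$ in its own new orthogonal direction. Then $\delta_{xy}=\mathbf 1\{x\ne y\}$. Since the rows of $e_0$ integrate to zero,

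$$J(\delta)=\sum_x\mu(x)^2\Big[\int_{z\not\sim x}w_{xzx}\,dz-e_0(x,x)\Big].$$

The bracket at $x_0$ does not depend on $M$ and equals $\pi_1l-(1-\varphi)\pi_2\Delta+O(l^2)$. It is negative for small $\varphi$ and $l$. The other terms total $O(1/M)$, so $J(\delta)<0$ for large $M$. ∎

**Proof of Theorem 3(b).** Assume $t-2<\Lambda'<2t-4$. Let $A_1$ consist of $M$ equal points, and let the other classes be single points. Give probability $l$ to every flip from or to class 1, and probability $h$ to all other flips. For distinct $b,c\ge2$, up to $O(l^2)$,

$$t\bar C_{1b}=l,\qquad t\bar C_{b1}=l-(2t-4)\Delta,\qquad t\bar C_{bc}=h+2\Delta .$$

Thus Claim 5 applies, and $\bar C_{b1}<0$.

Move vertex 1 so that its squared distance to every other vertex is $\alpha+\varepsilon/2$. Then displace each point of $A_1$ by $\sqrt{\varepsilon/2}$ in its own new orthogonal direction. Now $\delta_{xy}=1$ if $x\neq y$ and at least one of them lies in $A_1$, and $\delta_{xy}=0$ otherwise.

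Anchors in $A_1$ contribute $O(1/M)$ to $J(\delta)$. The other anchors contribute $t^{-2}\sum_{b\ge2}\bar C_{b1}$, which is negative and independent of $M$. So $J(\delta)<0$ for large $M$. ∎

**Proof of Theorem 3(c).** Put $k=t-1$ and $\Delta=l/(8t)$, with $l$ small and fixed. The classes $A_2,\dots,A_t$ are single points $x_2,\dots,x_t$ of equal mass, with all flip probabilities $h$. The class $A_1$ has mass $\varepsilon\le1/t$ and consists of equal points $u_2,\dots,u_t$. Here $\eta_b(u_b)=h$, and the other flip probabilities of $u_b$ are $l$. Since $\Lambda\le4t$, condition (2) holds.

Grouping the triples by their number of points in $A_1$ gives

$$\mathbb O_{trip}(f)=(1-\varepsilon)^3\,\mathbb O_0(f)+\frac{\varepsilon(1-\varepsilon)^2}{k}\sum_{b=2}^tV_b(f(u_b);f)+R_\varepsilon(f).$$

Here $\mathbb O_0$ is the loss on $\{x_2,\dots,x_t\}$ with the uniform measure. The term $V_b$ collects the triples containing $u_b$ and two of these points. The remainder is nonnegative, and it is $O(\varepsilon^2)$ for fixed $f$.

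Claim 1 applies to $\mathbb O_0$ with $e_0=0$ and positive coefficients of $v_\pm$. So the minimizers of $\mathbb O_0$ in $\mathbb R^{t-2}$ are the regular simplices of squared edge $\alpha$. Fix one, and write $V_b(\xi)$ for the corresponding functions. By symmetry they have the same minimum $V^*$.

Suppose that, along a sequence $\varepsilon\to0$, some minimizer $f_\varepsilon$ maps $A_1$ to one point $\xi_\varepsilon$. Compare it with the embedding that uses the simplex and places each $u_b$ at a minimizer of $V_b$. This gives

$$\mathbb O_0(f_\varepsilon)\to\min\mathbb O_0,\qquad\limsup\frac1k\sum_bV_b(\xi_\varepsilon;f_\varepsilon)\le V^*.$$

These bounds keep all distances bounded. Passing to a subsequence and applying an isometry, we obtain a point $\xi$ that minimizes every $V_b$.

Let $d_b$ be the squared distance from $\xi$ to the vertex of $x_b$. Let $U_b$ be the value that $V_b(\xi)$ would have if the added point always had label $b$. Then $V_b(\xi)-V_c(\xi)=\Delta(U_b-U_c)$, so all $U_b$ are equal.

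Substitute $\eta_b(x_c)=h+\gamma\mathbf 1\{b=c\}$ and sum over the three positions of the added point. This gives $k^2U_b=K_0+F(d_b)$, where $K_0$ does not depend on $b$ and

$$
\begin{aligned}
F(d)/\gamma={}&(1-h)\sum_{c=2}^t(d-d_c+\alpha)_+-h\sum_{c=2}^t(d_c-d+\alpha)_+&&\text{(anchor)}\\
&+\big(k(1-h)-\gamma\big)\,d&&\text{(positive)}\\
&-h(k-2)(2\alpha-d)_+-(2h+\gamma)(\alpha-d)_+&&\text{(negative)}.
\end{aligned}
$$

This function is strictly increasing. So all $d_b$ are equal, $\xi$ is the centre of the simplex, and $d_b<\alpha/2$.

The triples $(x_c,x_c,u_b)$ then give $V^*\ge(1-O(l))\,\alpha/(2k)$. However, a fixed point at squared distance at least $\alpha$ from every vertex has $V_b=O(l)$. For small $l$ this is a contradiction. Hence no minimizer collapses $A_1$ once $\varepsilon$ is small. ∎

### C: Proof for the Theorem in subsection 4.4

We use Hoeffding's inequality for U-statistics [14]. If $U$ averages a kernel with values in an interval of length $L$ over the ordered triples of distinct indices of $n$ i.i.d. variables, then

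$$\mathbb P(U\le\mathbb EU-u)\le\exp\big(-2\lfloor n/3\rfloor u^2/L^2\big)\qquad(u>0).$$

**Proof of Theorem 4.** Let $\hat J(\delta)$ be the empirical version of (5), with $w$ replaced by $\mathbf 1\{Y_i=Y_j\ne Y_k\}$. The argument of Claim 1 applies to each triple, so

$$\widehat{\mathbb O}(f)-\widehat{\mathbb O}(f^*)\ge\hat J(D^f-D^*).$$

The functional $\hat J$ is positively homogeneous and has mean $J$. On the given space it is $2B$-Lipschitz for $\|\cdot\|_1$.

Let $\mathcal S$ be the set of kernels $(D^f-D^*)/\|D^f-D^*\|_1$ with $f\in\mathcal F$ and $D^f\neq D^*$. By (10), $J\ge c_*$ on $\mathcal S$. By the volume bound for the unit ball of a $d$-dimensional normed space, $\mathcal S$ contains a $c_*/(4B)$-net of size at most $(12B/c_*)^d$.

Apply Hoeffding's inequality at each net point, with $L=4B$ and $u=c_*/4$. With the stated probability, $\hat J\ge3c_*/4$ on the whole net, and hence $\hat J\ge c_*/4$ on $\mathcal S$. On this event, every $f\in\mathcal F$ satisfies

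$$\widehat{\mathbb O}(f)-\widehat{\mathbb O}(f^*)\ge\frac{c_*}4\,\|D^f-D^*\|_1.\qquad∎$$
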